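# Weak linear bilevel programming problems: a short proof of existence and exact penalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider weak linear bilevel programs in which the leader's feasible set is a nonempty polytope and the follower's feasible sets are nonempty and uniformly bounded. Aboussoror and Mansouri showed that such programs can be solved by an exact penalization of the follower's duality gap. We give a short proof of their theorem, including the existence of solutions. It uses one convex combination of vertices, and it needs the penalty to be exact at only one leader's decision.

*Keywords:* Bilevel programming; Pessimistic solutions; Linear programming; Exact penalty

## 1. Introduction

The subject of this note is the weak linear bilevel program

$$(S):\qquad \operatorname*{Min}_{x\in X^+}\ \big[c^Tx+v(x)\big],\qquad v(x)=\sup_{y\in\mathcal M(x)}d_1^Ty,$$

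in which $\mathcal M(x)$ denotes the solution set of

$$\mathcal P(x):\qquad \operatorname*{Min}_{y\in Y(x)}\ d_2^Ty,\qquad Y(x)=\{y\in\mathbb R^m_+\mid By\le b-Ax\}.$$

The data are $X^+\subset\mathbb R^n_+$, $c\in\mathbb R^n$, $d_1,d_2\in\mathbb R^m$, $b\in\mathbb R^p$, $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{p\times m}$. In game terms, a leader announces $x$, a follower answers with a point of $\mathcal M(x)$, and the leader evaluates $x$ by the least favorable answer.

Following the work of White and Anandalingam [11] on the strong (optimistic) problem, Aboussoror and Mansouri [1] penalized the duality gap of $\mathcal P(x)$ with a parameter $k$. They assume that $X^+$ is a polytope and that the sets $Y(x)$ are nonempty and uniformly bounded. Their main theorem [1, Theorem 3.3] says that, for large $k$, vertex solutions of the penalized problems solve $(S)$. The proof passes through a second dual program, a concave minimization problem, and the assertion that a single $k$ makes the penalty exact at every $x$. Later treatments of $(S)$ by duality include [4,14].

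The shortest other route known to us combines two results of parametric linear programming. Existence follows from the continuity of $\mathcal M$ (see [9] for this approach). Exactness follows from a bound of Hoffman type [5] on the distance to $\mathcal M(x)$, with a constant independent of $x$. This bound is proved by dualizing a distance problem; see [12] and the corrected argument in [8, Theorem 4.1 and Remark 4.3]. One can also follow optimal bases as $x$ varies, as is done for complexity questions in [3].

The proof below needs no continuity, no error bound and no constant uniform in $x$. We first find a solution $\bar x$ of $(S)$ by a convex combination of vertices. The penalty can only raise the leader's cost, so it then suffices to make it exact at $\bar x$. This is a question about one fixed linear program.

The ingredients have precedents. The exchange of responses in Lemma 3.1 adapts the argument of Bialas and Karwan [2] for the strong problem. That the weak problem has a solution at a vertex of the joint constraint region is due to Zheng, Fang and Wan [13]. Lemma 3.2 is the classical finite perturbation property of linear programs (compare [7]). Our contribution is the short deduction of the theorem of [1] from these ideas, and we prove each of them in the form needed.

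Section 2 describes the penalty. Section 3 proves the main result (Theorem 3.1) and compares it with the statements of [1]. Section 4 records the finite procedure contained in the proof.

## 2. The exact penalty method

The assumptions of [1] are in force throughout:

**(H₁)** The sets $Y(x)$, $x\in X^+$, are nonempty and lie in a common compact set.

**(H₂)** $X^+$ is a nonempty polytope.

We use two textbook facts [10, Chapters 7 and 8]. First, a nonempty bounded polyhedron $C$ is the convex hull of its finite vertex set $V(C)$. Second, if a linear program has a solution, then so does its dual, with the same value.

The dual of $\mathcal P(x)$ maximizes $(Ax-b)^Tz$ over $\mathcal Q=\{z\in\mathbb R^p_+\mid B^Tz\ge -d_2\}$. The duality gap is $\pi(x,y,z)=d_2^Ty-(Ax-b)^Tz$. For $k\ge0$, the penalized problem of [1] is

$$(S_k):\qquad \operatorname*{Min}_{x\in X^+}\ \big[c^Tx+v_k(x)\big],\qquad v_k(x)=\sup_{y\in Y(x),\ z\in\mathcal Q}\big[d_1^Ty-k\pi(x,y,z)\big].$$

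For $x\in X^+$ and $y\in Y(x)$, put

$$\varphi(x)=\min_{w\in Y(x)}d_2^Tw,\qquad \delta(x,y)=d_2^Ty-\varphi(x).$$

Thus $\delta(x,y)\ge0$, with equality exactly when $y\in\mathcal M(x)$. By duality, $\min_{z\in\mathcal Q}\pi(x,y,z)=\delta(x,y)$. Hence

$$v_k(x)=\max_{y\in Y(x)}\big[d_1^Ty-k\delta(x,y)\big]\ \ge\ \max_{y\in\mathcal M(x)}d_1^Ty=v(x).\tag{2.1}$$

Both maxima are attained, because $Y(x)$ and $\mathcal M(x)$ are nonempty and compact.

## 3. Preliminaries and main results

By (H₁) and (H₂), the set

$$X^*=\{(x,y)\mid x\in X^+,\ y\in Y(x)\}$$

is a nonempty bounded polyhedron. Let $E\subset X^+$ be the finite set of $x$-components of its vertices.

**Lemma 3.1.** *Let $x\in X^+$ and $y\in\mathcal M(x)$. Suppose that $(x,y)=\sum_i\lambda_i(x^i,y^i)$ is a convex combination of points of $X^*$. Then*

$$v(x)\ge\sum_i\lambda_iv(x^i),\qquad v_k(x)\ge\sum_i\lambda_iv_k(x^i)\quad(k\ge0).$$

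**Proof.** Take any $w^i\in Y(x^i)$ and put $w=\sum_i\lambda_iw^i$. Then $w\in Y(x)$, since the constraints are linear. From $d_2^Ty=\varphi(x)$ and $d_2^Ty^i\ge\varphi(x^i)$, we get

$$\delta(x,w)=\sum_i\lambda_i\,d_2^T(w^i-y^i)\le\sum_i\lambda_i\,\delta(x^i,w^i).$$

If each $w^i\in\mathcal M(x^i)$ attains $v(x^i)$, the right side vanishes. So $w\in\mathcal M(x)$ and $v(x)\ge d_1^Tw=\sum_i\lambda_iv(x^i)$.

If instead each $w^i$ attains $v_k(x^i)$ in (2.1), then $v_k(x)\ge d_1^Tw-k\delta(x,w)\ge\sum_i\lambda_iv_k(x^i)$. □

For $x\in X^+$, let $\kappa(x)$ be the largest of $0$ and the finitely many numbers

$$\frac{d_1^Ty-v(x)}{\delta(x,y)},\qquad y\in V(Y(x))\setminus\mathcal M(x).$$

**Lemma 3.2.** *If $x\in X^+$ and $k\ge\kappa(x)$, then $v_k(x)=v(x)$.*

**Proof.** Every vertex $y$ of $Y(x)$ satisfies $d_1^Ty-k\delta(x,y)\le v(x)$. This holds by the definition of $v$ if $y\in\mathcal M(x)$, and by that of $\kappa$ otherwise. The left side is affine in $y$, so the inequality holds on all of $Y(x)$. Now apply (2.1). □

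We come to the main result.

**Theorem 3.1.** *Assume* (H₁) *and* (H₂).

1. *The problem $(S)$ and each problem $(S_k)$, $k\ge0$, have a solution in $E$.*
2. *Let $\bar x$ solve $(S)$, and put $k^*=\kappa(\bar x)$. For every $k\ge k^*$, every solution $x_k$ of $(S_k)$ solves $(S)$, and the two problems have the same optimal value.*

**Proof.** (1) Given $x\in X^+$, pick $y\in\mathcal M(x)$ and write $(x,y)$ as a convex combination $\sum_i\lambda_i(x^i,y^i)$ of vertices of $X^*$. By Lemma 3.1,

$$c^Tx+v(x)\ \ge\ \sum_i\lambda_i\big[c^Tx^i+v(x^i)\big]\ \ge\ \min_{e\in E}\big[c^Te+v(e)\big].$$

So a best point of the finite set $E$ solves $(S)$. The same argument applies to $v_k$.

(2) Using in turn (2.1), the optimality of $x_k$, and Lemma 3.2 at $\bar x$, we obtain

$$c^Tx_k+v(x_k)\ \le\ c^Tx_k+v_k(x_k)\ \le\ c^T\bar x+v_k(\bar x)\ =\ c^T\bar x+v(\bar x).$$

Since $\bar x$ solves $(S)$, equality holds throughout. □

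The proof of the main result is now complete. The rest of this section relates it to [1].

**Remark 3.1.** Theorem 3.3 of [1] is part (2) restricted to solutions $x_k\in V(X^+)$. Removing this restriction matters because, contrary to [1, Theorem 3.2(2)], such solutions need not exist. Take $n=m=1$, $c=0$, $d_1=d_2=1$, and

$$X^+=[0,2],\qquad Y(x)=\{y\ge0\mid x-y\le1,\ -x-y\le-1,\ y\le1\}=\big[\,|x-1|,\,1\,\big].$$

Both assumptions hold, and (2.1) gives $v_k(x)=v(x)=|x-1|$ for $k\ge1$. The only solution of $(S_k)$ is then $x=1$, which is not a vertex of $X^+$. Part (1) supplies the correct finite set, here $E=\{0,1,2\}$.

Lemma 3.3 of [1] asserts exactness at all $x$ simultaneously, although its proof chooses the threshold after fixing $x$. We did not need this assertion, but it follows from the same two lemmas.

**Proposition 3.1.** *Assume* (H₁) *and* (H₂). *There is $\bar k\ge0$ such that $v_k=v$ on $X^+$ for all $k\ge\bar k$. For these $k$, the problems $(S_k)$ and $(S)$ have the same solutions.*

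**Proof.** Let $(x^j,y^j,w^j)$ be the vertices of the polytope $\{(x,y,w)\mid x\in X^+,\ y,w\in Y(x)\}$, and put $\bar k=\max_j\kappa(x^j)$. Fix $k\ge\bar k$ and $x\in X^+$. Choose $y\in\mathcal M(x)$ and a point $w$ attaining $v_k(x)$ in (2.1). Write $(x,y,w)$ as a convex combination $\sum_j\lambda_j(x^j,y^j,w^j)$.

The function $\varphi(x)=\max_{z\in\mathcal Q}(Ax-b)^Tz$ is convex, so $\delta(x,w)\ge\sum_j\lambda_j\delta(x^j,w^j)$. Therefore

$$v_k(x)=d_1^Tw-k\delta(x,w)\le\sum_j\lambda_jv_k(x^j)=\sum_j\lambda_jv(x^j)\le v(x),$$

where the last two steps are Lemmas 3.2 and 3.1. The reverse inequality is (2.1). □

## 4. The algorithm

Under (H₁) and (H₂), the proof of Theorem 3.1 yields a solution and an exact penalty parameter in finitely many steps.

1. List the vertices of $X^*$ and form $E$.
2. For each $x\in E$, compute $\varphi(x)$ and then $v(x)=\max\{d_1^Ty\mid y\in Y(x),\ d_2^Ty\le\varphi(x)\}$. These are two linear programs.
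3. Select $\bar x\in E$ minimizing $c^Tx+v(x)$. This point solves $(S)$.
4. Compute $k^*=\kappa(\bar x)$ from the vertices of $Y(\bar x)$.

Vertex enumeration is a classical approach [2,13], and we make no claim of efficiency. Already the strong problem is strongly NP-hard [6].

**Remark 4.1.** The term $c^Tx$ entered only through the inequality $c^Tx\ge\sum_i\lambda_ic^Tx^i$. Theorem 3.1, Proposition 3.1 and the algorithm therefore hold with any concave function $X^+\to\mathbb R$ in its place. This gives the extension mentioned in [1, Remark 4.1].
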